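# The limits of step-size tuning for computing Lewis weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Gribling, Sidford, and Zhang (2026) estimate the $\ell_p$-Lewis weights of $A\in\mathbb R^{m\times n}$, for $p\ge4$, in $O(p^2\log(mp/\epsilon))$ iterations of relatively smooth gradient descent on either a vector potential or a matrix potential. For every sufficiently large $p$, we construct one matrix with $p^{O(1)}$ rows on which their vector method, started from uniform weights, needs $\Omega(p^2/\log p)$ iterations for every sequence of step sizes in $[0,1]$. The steps may depend on the matrix, and the bound holds even for approximation within a factor $e^{p/200}$. Under the same conditions, their matrix method and a variable-step version of Lee's fixed-point iteration need $\Omega(p)$ iterations.

We also show that larger constant steps improve the vector method to $O((p^2/\log p)\log(mp/\epsilon))$ iterations and the matrix method to $O(p\log(mp/\epsilon))$. Together with Padmanabhan's analysis of Lee's iteration, this makes all three lower bounds tight up to a factor $O(\log p)$ for $m=p^{O(1)}$ and constant accuracy. The lower bounds concern these three methods, not arbitrary algorithms.

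## 1 Introduction

Lewis weights extend leverage scores from $\ell_2$ to $\ell_p$, and are used in row sampling, experimental design, and interior point methods [Lew78, CP15, LS19]. Let $A\in\mathbb R^{m\times n}$ have rows $a_i^\top$. We call $A$ *non-degenerate* if it has rank $n$ and no zero row. Its leverage scores are then $\sigma(A)_i=a_i^\top(A^\top A)^{-1}a_i$. They lie in $(0,1]$ and sum to $n$.

**Definition 1 (Lewis weights [Lew78, CP15]).** The $\ell_p$-Lewis weights $\sigma_p(A)$ of a non-degenerate $A$ are the unique $w\in\mathbb R^m_{>0}$ with $w=\sigma(W^{1/2-1/p}A)$, where $W=\mathrm{Diag}(w)$. An *$\epsilon$-estimate* is a vector between $(1-\epsilon)\sigma_p(A)$ and $(1+\epsilon)\sigma_p(A)$.

Throughout, $p>2$, $r=p/2$, and $\beta=r-1$. For $y\in\mathbb R^m_{>0}$ put

$$H(y)=\sum_i y_i^\beta a_ia_i^\top,\qquad \ell_i(y)=a_i^\top H(y)^{-1}a_i .$$

Evaluating $\ell$ takes one leverage score computation, and its unique fixed point is $y^*=\sigma_p(A)^{1/r}$. Several recent algorithms find $y^*$ by repeatedly averaging $y$ with $\ell(y)$, using a small step size that depends on $p$. We study the following question:

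> *How much of the dependence on $p$ can be removed by choosing better step sizes?*

### 1.1 Prior work

**Algorithms.** Cohen and Peng [CP15] showed that $y\leftarrow\ell(y)$ is a contraction for $p<4$. For $p\ge4$, Fazel, Lee, Padmanabhan, and Sidford [FLPS22] obtained $\epsilon$-estimates from $O(p^3\log(mp/\epsilon))$ leverage score computations. Gribling, Sidford, and Zhang [GSZ26] reduced $p^3$ to $p^2$ in two ways. They applied relatively smooth gradient descent [BBT17, LFN18], with step size $\Theta(p^{-2})$, to each of

$$\mathcal F_{\rm vec}(v)=-\log\det(A^\top VA)+\frac\beta r\sum_i v_i^{r/\beta},\qquad
\mathcal F_{\rm mat}(M)=-\log\det M+\frac1r\sum_i(a_i^\top Ma_i)^r .$$

Padmanabhan [Pad26] then proved that Lee's iteration $w\leftarrow\sigma(W^{1/2-1/p}A)$ [Lee16] needs only $O(p\log(mp/\epsilon))$ rounds. Chu and Li [CL26] concurrently obtained a $\widetilde O(p\log(1/\epsilon))$ bound for it. They also report an algorithm of Song with complexity $\widetilde O(p\log p+\sqrt p\log(1/\epsilon))$ [CL26, Remark 13].

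**Step sizes and lower bounds.** Varying the steps accelerates gradient descent on quadratics [You53] and, to a lesser degree, on smooth convex functions [AP25]. The lower bounds of [MC26, JH26] for the latter class concern predetermined schedules. Acceleration is also impossible for certain black-box classes of relatively smooth functions [DTdB22, AO26]. The hard functions in these works are not Lewis weight potentials. We know of no earlier lower bound for the iterations of [GSZ26] or [Lee16] that allows varying steps.

### 1.2 Our results

We treat the three iterations together. For $a,b>0$ and $\eta\in[0,1]$, define the weighted *$s$-mean*

$$\mathcal M_s(a,b;\eta)=\big((1-\eta)a^s+\eta b^s\big)^{1/s}\quad(s>0),\qquad \mathcal M_0(a,b;\eta)=a^{1-\eta}b^\eta .$$

**Definition 2 (Runs).** An *$s$-run* on $A$ is a sequence

$$y^{(0)}=\zeta_0\mathbf 1,\qquad y^{(t+1)}=\zeta_{t+1}\,\mathcal M_s\big(y^{(t)},\ell(y^{(t)});\eta_t\big),\tag{1}$$

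with arbitrary scalars $\eta_t\in[0,1]$ and $\zeta_t>0$. Its *output* after $T$ iterations is $\widehat w^{(T)}=\ell(y^{(T)})^r$.

Three values of $s$ are relevant.

- **Vector method, $s=1$.** This is Algorithm 2 of [GSZ26], based on $\mathcal F_{\rm vec}$, with $v=y^\beta$ and $L=1/\eta_t$.
- **Matrix method, $s=\beta$.** This is Algorithm 1 of [GSZ26], based on $\mathcal F_{\rm mat}$, under the same substitution.
- **Geometric method, $s=0$.** For $\eta_t=2/p$ this is Lee's iteration, with $w=y^r$.

The output rule is that of [GSZ26, Pad26]. The scalars $\zeta_t$ allow any renormalization of the iterates. For each $s$, the largest step $\eta_t=1$ is the Cohen–Peng update.

Our main result is a single matrix that is hard for every run.

**Theorem 1.** *For every sufficiently large $p$ there is a non-degenerate matrix $A$ with $p^{O(1)}$ rows and the following property. Let $s\in\{0,1,\beta\}$, and suppose an $s$-run on $A$ satisfies*

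$$e^{-p/200}\,\sigma_p(A)\le \widehat w^{(T)}\le e^{p/200}\,\sigma_p(A).\tag{2}$$

*Then $T=\Omega(p)$. If $s=1$, then $T=\Omega(p^2/\log p)$. All implied constants are absolute.*

The matrix is fixed before the steps are chosen. The theorem therefore covers backtracking, exact line search over $[0,1]$, random steps, and steps that increase the objective. It also applies if the iterate $(y^{(T)})^r$ is itself within a factor $e^{1/100}$ of $\sigma_p(A)$, because that implies (2).

Theorem 1 cannot be obtained by linearizing at $y^*$. In the coordinates $\ln y$ and with $\zeta_t=1$, all three methods have Jacobian $I-\eta(I+\beta\Gamma)$ there. Here $\Gamma_{ij}=P_{ij}^2/P_{ii}$, where $P$ is the orthogonal projection onto the column space of $(Y^*)^{\beta/2}A$. The spectrum of $I+\beta\Gamma$ lies in $[1,p/2]$. Hence Chebyshev steps in $[2/p,1]$ halve the linearized error, in a weighted Euclidean norm, within $O(\sqrt p)$ iterations.

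We complement Theorem 1 by improving both algorithms of [GSZ26].

**Theorem 2.** *Let $p>2$, $\epsilon\in(0,1)$, and $A$ be non-degenerate. The matrix method with $\eta_t=2/p$ and $\zeta_t=1$ outputs an $\epsilon$-estimate for every $T\ge p\ln(p\sqrt m/\epsilon)$.*

**Theorem 3.** *Let $p>2$, $\epsilon\in(0,1)$, and $A$ be non-degenerate. The vector method with $\eta_t=\eta=(\ln p)/p^2$ and $\zeta_t=1$ outputs an $\epsilon$-estimate for every $T\ge\eta^{-1}\ln\big(3mp^2/(\eta\epsilon^2)\big)$.*

| Method | Previous upper bound | New upper bound | New lower bound |
|---|---|---|---|
| Vector | $O(p^2\log\frac{mp}\epsilon)$ [GSZ26] | $O(\frac{p^2}{\log p}\log\frac{mp}\epsilon)$ | $\Omega(\frac{p^2}{\log p})$ |
| Matrix | $O(p^2\log\frac m\epsilon)$ [GSZ26] | $O(p\log\frac{mp}\epsilon)$ | $\Omega(p)$ |
| Geometric | $O(p\log\frac{mp}\epsilon)$ [Pad26] | none | $\Omega(p)$ |

*Table 1: Iteration counts for large $p$ and $\epsilon\le1/2$. The lower bounds assume a uniform start and steps in $[0,1]$, and have $m=p^{O(1)}$.*

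The two potentials are dual to each other and received essentially the same bound in [GSZ26]. On our matrix, their best possible iteration counts at constant accuracy differ by a factor $\Omega(p/\log^2p)$.

Theorem 1 does not cover momentum, coordinate-dependent steps, or other initializations. The degree of the polynomial bounding $m$ is large, and we have not optimized it.

### 1.3 Approach

We build $A$ so that $H(y)$ stays diagonal. A run then reduces to a recursion on a network. Each node $j$ holds a value $x_j$ and moves toward a target, which is approximately the reciprocal of a nonnegative combination of the weights $x_k^\beta$.

The basic component is a *bank*: a family of nodes whose targets are proportional, with consecutive ratio $1+\Theta(\log p/p)$. If two of its nodes rise above $1$ in the same iteration, the weight of the faster one overshoots by a large power of $p$. A bank must therefore use one iteration per node or produce an overshoot. Overshooting is a known failure of multiplicative updates on logarithmic losses, see for example [OLL17].

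We nest two levels of banks. Each of $\Theta(p/\log p)$ slow *alarms* releases its own bank of $\Theta(p)$ fast *mines*. For $s=1$, all mines of one alarm cross within the next five alarm crossings. Avoiding an overshoot then costs $\Omega(p^2/\log p)$ iterations.

A run could instead accept the overshoots. To rule this out, we connect $\Theta(p^2)$ copies so that an overshoot in one copy releases the alarms of the next. As in classical chain constructions [NY83], activity advances by at most one copy per iteration. A short accurate run must therefore pass through some copy without an overshoot.

### 1.4 Preliminaries: paper organization and notation

Section 2 encodes networks as matrices. Section 3 proves Theorem 1, and Section 4 proves Theorems 2 and 3.

Powers, means, and inequalities of vectors are entrywise. We write $V,W,Y$ for the diagonal matrices of $v,w,y$, and $a=e^{\pm\xi}b$ for $|\ln(a/b)|\le\xi$. Weighted $s$-means of several numbers are defined as for two. They are monotone, homogeneous of degree one, and at least the geometric mean with the same weights.

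## 2 Encoding a network in a matrix

A *network* consists of a finite set $J$ of nodes, an additional *source* $0$, positive integer sizes $d_j$, and coefficients $\kappa_{kj}\ge0$, for $j,k\in J\cup\{0\}$. We require $\kappa_{00}=1$. For $j\in J$ we require $\kappa_{j0}=0$, $\kappa_{0j}>0$, and $\kappa_{jj}=\omega$, where $1/\omega$ is a positive integer.

For a positive vector $x$ with $x_0=1$, define

$$z_k=x_k^\beta,\qquad h_j=\sum_k\kappa_{kj}z_k,\qquad e_k=\sum_{j\ne k}\frac{d_j\kappa_{kj}}{d_k\kappa_{kk}h_j},\qquad g_k(x)=\frac{1/h_k+e_k}{1+e_0}.$$

**Lemma 3.** *For every network there is a non-degenerate $A$ with $n=\sum_jd_j$ columns and at most $2n^2/\omega$ rows, each having a type in $J\cup\{0\}$, such that the following hold. Vectors that are constant on types are indexed by types.*

1. *If $y$ is constant on types, then so is $\ell(y)$, and $\ell_k(y)/\ell_0(y)=g_k(y/y_0)$.*
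2. *The vector $y^*$ is constant on types, and $x^*=y^*/y^*_0$ satisfies $x^*=g(x^*)$.*
3. *For every $s$-run there are $\eta'_t\in[0,1]$ such that $x(t)=y^{(t)}/y^{(t)}_0$ satisfies*

$$x(0)=\mathbf 1,\qquad x(t+1)=\mathcal M_s\big(x(t),g(x(t));\eta'_t\big).\tag{3}$$

*Proof.* Let $q\in[n,2n)$ be a power of two. Let $S$ consist of $n$ columns of the $q\times q$ Sylvester–Hadamard matrix, so that $S^\top S=qI$. Partition the columns into blocks of sizes $d_j$.

There are $m_k=qd_k\kappa_{kk}/\omega$ rows of type $k$. To form them, stack $m_k/q$ copies of $S$ and multiply block $j$ by $\sqrt{\kappa_{kj}/m_k}$. The total number of rows is at most $qn/\omega$, and none is zero.

Let $y$ be constant on types and $x=y/y_0$. Then $H(y)$ is diagonal and equals $y_0^\beta h_jI$ on block $j$. In particular, $A$ has rank $n$. Moreover,

$$\ell_k(y)=\sum_j\frac{d_j\kappa_{kj}}{m_ky_0^\beta h_j}=\frac{\omega}{qy_0^\beta}\Big(\frac1{h_k}+e_k\Big).$$

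Since $h_0=1$, this proves part 1.

The rows of the Sylvester–Hadamard matrix form a group under entrywise multiplication. Multiplying the columns of $A$ by the signs of a row of $S$ therefore permutes the rows within each type. Up to duplicate rows, these permutations are transitive on each type. Lewis weights are unique and are unchanged by invertible column transformations, which gives part 2.

For part 3, the iterates are constant on types by part 1. Divide (1) by its coordinate of type $0$. This gives (3) with

$$\eta'_t=\frac{\eta_t\,\ell_0(y^{(t)})^s}{(1-\eta_t)(y_0^{(t)})^s+\eta_t\,\ell_0(y^{(t)})^s}\in[0,1],$$

which equals $\eta_t$ when $s=0$. ∎

## 3 A matrix that is hard for every run

In this section we prove Theorem 1. All estimates assume that $p$ exceeds a sufficiently large absolute constant.

### 3.1 The network

Set

$$Q=\lceil\beta\rceil,\qquad \delta=Q^{-30},\qquad \omega=\delta^5,\qquad u=\frac{\ln(1/\delta)}\beta,\qquad \gamma=e^{600u}.$$

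Thus $u=\Theta(\log p/p)$. Every node of $J$ is either a *controller* or a member of a controller's *bank*. A controller $c$ has a set $\mathrm{In}(c)$ of inputs and parameters $b_c$, $\mu_c$, and $R=R_c$. Its bank has one node $j$ for each number

$$\lambda_j\in\{R,R\gamma,R\gamma^2,\dots\}\cap[R,R^2].$$

We specify the coefficients $\kappa$ by

$$h_c=b_c+\omega z_c+\mu_c\sum_{k\in\mathrm{In}(c)}z_k,\qquad h_j=\omega z_j+\frac{1+4R^2z_c}{\lambda_j}.$$

The constant terms are the coefficients of the source.

The network has $N=Q^2$ *stages*. Stage $i$ consists of the following controllers and their banks.

- One *clock*, with $R=2$ and $\mu_c=\delta^{28}$. Its inputs are all bank nodes of stage $i-1$, so the first clock has none. Its own bank nodes are the *alarms*.
- One *gate* for each alarm, with $R=Q$ and $\mu_c=\delta$. Its only input is that alarm. Its bank nodes are the *mines* of that alarm.

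The first clock has $b_c=e^{6/\beta}$, and every other controller has $b_c=1$. The sizes are as follows.

| node | mine | gate | alarm | clock | source |
|---|---|---|---|---|---|
| $d_j$ | $1$ | $\delta^{-7}$ | $\delta^{-14}$ | $\delta^{-21}$ | $\delta^{-28}$ |

A bank has at most $1+\beta/18000$ nodes, so a stage has at most $Q^2$ nodes and $|J|\le Q^4$. Let $A$ be the matrix given by Lemma 3. It has $n\le2\delta^{-28}$ columns and $m\le8\delta^{-61}=p^{O(1)}$ rows.

**Lemma 4.** *For every $x$ and every $j\in J$,*

$$\frac{1-\delta}{h_j}\le g_j(x)\le\frac1{h_j}+\delta.\tag{4}$$

*Proof.* It suffices to show that $e_k\le\delta$ for every $k$, including $k=0$. All coefficients are at most $4Q$, and all $h_j$ are at least $Q^{-2}$.

If $j\ne k$ and $\kappa_{kj}>0$, then $d_j/d_k\le\delta^7$, unless $j$ is a clock with input $k$. The terms with $d_j/d_k\le\delta^7$ contribute at most

$$Q^4\cdot\delta^7\cdot4Q\cdot\delta^{-5}\cdot Q^2=4Q^7\delta^2.$$

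There is at most one exceptional term. It has $h_j\ge1$, so it is at most $\delta^{-21}\delta^{28}\delta^{-5}=\delta^2$. ∎

### 3.2 Properties of banks

Fix $s\in\{0,1,\beta\}$ and an $s$-run of length $T$. From now on we work with (3), and write $\eta_t$ for $\eta'_t$ and $g_j(t)$ for $g_j(x(t))$. We extend (3) by taking $\eta_t=1$ for $t\ge T$. Let

$$\Pi(t,t')=\prod_{t\le\tau<t'}(1-\eta_\tau),\qquad \Pi(t)=\Pi(0,t).$$

Unrolling (3) shows that $x_j(t)$ is a weighted $s$-mean. The initial value $1$ has weight $\Pi(t)$, and $g_j(\tau)$ has weight $\eta_\tau\Pi(\tau+1,t)$ for $\tau<t$. For $a\le b\le t$, the times in $[a,b)$ have total weight $(1-\Pi(a,b))\,\Pi(b,t)$.

Every controller has $h_c\ge1$. Hence at all times

$$g_c\le1+\delta,\qquad x_c\le1+\delta,\qquad z_c\le(1+\delta)^\beta\le2.\tag{5}$$

The same bounds hold at $x^*$.

For the bank of $c$, define

$$D(t)=\frac1{1+4R^2z_c(t)}\in\Big[\frac1{9R^2},1\Big].$$

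Let $\overline D(t)$ be the $s$-mean of the values $D(\tau)$, $\tau<t$, with weights $\eta_\tau\Pi(\tau+1,t)/(1-\Pi(t))$. If $\Pi(t)=1$, put $\overline D(t)=D(0)$. A node $j$ of this bank *wakes* at time

$$t_j=\min\{t:\lambda_j\overline D(t)>1\},$$

which may be infinite.

**Lemma 5.** *Let $j$ be a bank node.*

1. *If $z_j(t)<\delta^{-4}$, then $g_j(t)=e^{\pm1/Q^2}\lambda_jD(t)$.*
2. *If $z_j(\tau)<\delta^{-4}$ for all $\tau<t$, then $z_j(t)$ is within a factor $2$ of $\mathcal M_s\big(1,\lambda_j\overline D(t);1-\Pi(t)\big)^\beta$.*
3. *If $t<t_j$, then $z_j(t)\le2$.*

*Proof.* We have $1/h_j=\lambda_jD/(1+\omega z_j\lambda_jD)$ and $1/(9Q)\le\lambda_jD\le Q^2$. Under the hypothesis of part 1, $\omega z_j\lambda_jD\le Q^2\delta$. The additive error in (4) is at most $9Q\delta\cdot\lambda_jD$. Part 1 follows.

Part 2 follows from part 1 by monotonicity and homogeneity of means, since $e^{\beta/Q^2}\le2$. Part 3 follows from part 2 by induction on $t$. ∎

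The next lemma limits how quickly activity spreads.

**Lemma 6.** *A mine can wake only strictly after its alarm. No node of stage $i$ wakes before time $i$. Every finite wake time $t$ has $\Pi(t)<0.9$.*

*Proof.* If $z_c(\tau)\ge1/2$ for all $\tau\le t$, then $\overline D(t)<1/R^2$, so no node in the bank of $c$ wakes at time $t$.

For the first clock, (4) and (5) give $g_c\ge(1-4\delta)e^{-6/\beta}$. Whenever $\Pi(\tau)\ge0.9$, comparison with the geometric mean gives

$$z_c(\tau)\ge\big((1-4\delta)^\beta e^{-6}\big)^{1/10}\ge\tfrac12 .$$

So an alarm of stage $1$ can wake at time $t$ only if $\Pi(t)<0.9$. In particular, $t\ge1$.

Let $c$ be any other controller, and suppose that none of its inputs wakes before time $t$. For $\tau<t$, Lemma 5(3) gives $h_c(\tau)\le1+2\omega+2\delta\le1+3\delta$, so $g_c(\tau)\ge1-4\delta$. Hence $z_c(\tau)\ge1/2$ for all $\tau\le t$.

A node in the bank of such a controller can therefore wake only strictly after some input of the controller. All three claims follow by induction on the stages. ∎

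We say that a controller $c$ *receives a pulse* at time $t$ if $z_k(t)\ge(\mu_c\delta)^{-2}$ for some input $k$. This threshold is $\delta^{-4}$ for a gate and $\delta^{-58}$ for a clock.

**Lemma 7.** *Let $j,k$ belong to the same bank, with $\lambda_j>\lambda_k$ and $t_k<\infty$. Then $t_j\le t_k$, and $z_j(t)\ge\delta^{-4}$ for some $t\le t_k$. If $t_j=t_k$, then $z_j(t_k)\ge\delta^{-58}$.*

*Proof.* Since $\lambda_j\ge\gamma\lambda_k$, we have $\lambda_j\overline D(t_k)>\gamma$, and so $t_j\le t_k$.

Suppose that $z_j(\tau)<\delta^{-4}$ for all $\tau<t_k$. By Lemma 5(3), this is the case whenever $t_j=t_k$. Lemma 5(2) and $\Pi(t_k)<0.9$ then give

$$z_j(t_k)\ge\tfrac12\gamma^{\beta/10}=\tfrac12\delta^{-60}\ge\delta^{-58}.$$

Both remaining claims follow. ∎

### 3.3 The effect of a pulse

We show that a pulse releases the controller's bank, whatever steps follow it. Define

$$(\phi,\theta)=\begin{cases}(e^{-1/p},\ 1/4)&\text{if }s=0,\\ (e^{-u},\ 1/4)&\text{if }s=1,\\ (\delta,\ 1-Q^{-3})&\text{if }s=\beta.\end{cases}$$

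**Lemma 8.** *Suppose $c$ receives a pulse at time $t$. Let $t'>t$ be the first time with $\Pi(t,t')<\phi$.*

1. *For $t\le\tau<t'$, we have $g_c(\tau)\le2\delta$.*
2. *For $\tau\ge t'$ with $\Pi(t',\tau)\ge\theta$, the bank of $c$ has $D(\tau)\ge0.9$.*

*Proof.* Let $k$ be an input causing the pulse, and let $t\le\tau<t'$. By (4), part 1 follows if $z_k(\tau)\ge(\mu_c\delta)^{-1}$.

For $s>0$, this holds because

$$z_k(\tau)\ge\Pi(t,\tau)^{\beta/s}z_k(t)\ge\phi^{\beta/s}z_k(t)=\delta z_k(t).$$

For $s=0$, consider any time $a$ with $z_k(a)\ge(\mu_c\delta)^{-1}$. At that time $h_k\le\omega z_k+9Q\le z_k/2$, so $g_k\ge1/z_k$. Therefore

$$\ln z_k(a+1)=(1-\eta_a)\ln z_k(a)+\eta_a\beta\ln g_k(a)\ge(1-r\eta_a)\ln z_k(a).$$

We have $\sum_{t\le a<\tau}\eta_a\le-\ln\Pi(t,\tau)\le1/p$, and so $\prod_{t\le a<\tau}(1-r\eta_a)\ge1/2$. Induction on $\tau$ gives $z_k(\tau)\ge z_k(t)^{1/2}\ge(\mu_c\delta)^{-1}$. This proves part 1.

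Now let $\tau$ be as in part 2. In the mean that defines $x_c(\tau)$, the times in $[t,t')$ have weight at least $\theta(1-\phi)$. By part 1 and (5),

$$x_c(\tau)\le\mathcal M_s\big(1+\delta,\ 2\delta;\ \theta(1-\phi)\big).$$

We evaluate this bound in each case.

- If $s=0$, then $\theta(1-\phi)\ge1/(10\beta)$, so $z_c(\tau)\le2(2\delta)^{1/10}$.
- If $s=1$, then $\theta(1-\phi)\ge u/5$. So $x_c(\tau)\le1-u/5+3\delta\le1-u/10$, and $z_c(\tau)\le\delta^{1/10}$.
- If $s=\beta$, then $z_c(\tau)\le2(Q^{-3}+\delta)+(2\delta)^\beta$.

In every case $z_c(\tau)\le3Q^{-3}$. Hence $D(\tau)\ge1/(1+12/Q)\ge0.9$. ∎

### 3.4 Consequences of an accurate output

For the rest of this section, assume that (2) holds.

**Lemma 9.** *Every $j\in J$ has $g_j(T)\le1.1$. If $j$ is a bank node of stage $1$, or a controller of a later stage, then $g_j(T)\ge0.9$.*

*Proof.* Condition (2) says that $\ell_i(y^{(T)})=e^{\pm1/100}y_i^*$ for all $i$. By Lemma 3, $g_j(T)=e^{\pm1/50}x_j^*$. It remains to estimate the fixed point $x^*=g(x^*)$ using (4).

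If $z_j^*>2/\omega$, then $h_j>2$ and so $x_j^*<1$, a contradiction. Thus $z_j^*\le2/\omega$ and $x_j^*\le1.01$ for all $j$. This gives the upper bound.

Consider a stage other than the first. Its clock has $h_c\le1+2\omega+2Q^2\delta^{28}/\omega\le1+3\delta$. Hence $x_c^*\ge1-4\delta$ and $z_c^*\ge1/2$. Its alarms then have $h_j\ge2$, so $z_j^*<1$. Its gates therefore also have $h_c\le1+3\delta$ and $x_c^*\ge1-4\delta$.

For stage $1$ we use the following observation. If $4R^2z_c^*\le0.1$, then every node $j$ in the bank of $c$ has $z_j^*>1/(4\omega)$. Indeed, otherwise $h_j\le1/4+1.1/2=0.8$, which forces $x_j^*>1.01$.

The first clock has $x_c^*\le e^{-6/\beta}+\delta$, so $16z_c^*\le32e^{-6}<0.1$. The observation applies to its alarms. The gates of stage $1$ then have $h_c\ge\delta/(4\omega)\ge2$, so $z_c^*\le(1/2+\delta)^\beta$. The observation now applies to their mines. Thus every bank node of stage $1$ has $x_j^*>1$. ∎

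Call a bank *complete* if all of its nodes with $\lambda_j\ge3R/2$ wake by time $T$.

**Lemma 10.** *Every bank of stage $1$ is complete. A bank of a later stage is complete if its controller receives a pulse by time $T$.*

*Proof.* Suppose that a node $j$ of the bank has $\lambda_j\ge3R/2$ and $t_j>T$. By Lemma 5, $g_j(T)=e^{\pm1/Q^2}\lambda_jD(T)$.

First let the bank be in stage $1$. Its node $k$ with $\lambda_k=R$ also has $t_k>T$. Hence

$$g_j(T)/g_k(T)\ge\tfrac32e^{-2/Q^2}>1.1/0.9,$$

contradicting Lemma 9.

Now let the bank be in a later stage, with a pulse at time $t\le T$, and define $t'$ as in Lemma 8. Since $g_c(T)\ge0.9$, Lemma 8(1) gives $t'\le T$. If $\Pi(t',T)\ge\theta$, then Lemma 8(2) and $\lambda_j\ge3$ give $g_j(T)>2$, contradicting Lemma 9.

So there is a first time $t''\le T$ with $\Pi(t',t'')<\theta$. We have $D\ge0.9$ on $[t',t'')$, and these times have weight at least $1-\theta$ in $\overline D(t'')$. Using $D\ge1/(9R^2)$ at the other times, we obtain

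$$\overline D(t'')\ge\begin{cases}0.9\,(9R^2)^{-1/4}&\text{if }s\in\{0,1\},\\ 0.9\,Q^{-3/\beta}&\text{if }s=\beta.\end{cases}$$

Both bounds exceed $2/(3R)$ because $R\ge2$. Hence $t_j\le t''\le T$, a contradiction. ∎

### 3.5 Counting iterations

*Proof of Theorem 1.* If $T\ge N=Q^2$, there is nothing to prove, so assume $T<N$.

**A stage without an overshoot.** The alarm bank of stage $1$ is complete by Lemma 10. That of stage $N$ is not, by Lemma 6. Choose $i<N$ such that the alarm bank of stage $i$ is complete and that of stage $i+1$ is not.

By Lemma 10, the clock of stage $i+1$ receives no pulse by time $T$. Lemma 7 then gives the following.

> $(*)$ Within each bank of stage $i$, the wake times that are at most $T$ are distinct.

Number the alarms of stage $i$ with $\lambda\ge3$ so that $\lambda_1>\dots>\lambda_K$. Then

$$K\ge\frac{\ln(4/3)}{600u}-1=\Omega(p/\log p),\qquad t_1<t_2<\dots<t_K\le T.$$

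By Lemma 7, for each $j<K$ the gate of alarm $j$ receives a pulse by time $t_{j+1}$.

**The bound $\Omega(p)$.** By Lemma 10, the mines of alarm $1$ form a complete bank. At least $\ln(2Q/3)/(600u)-1=\Omega(p)$ of them have $\lambda\ge3Q/2$. By $(*)$, these wake at distinct times, so $T=\Omega(p)$.

**The bound $\Omega(p^2/\log p)$.** Let $s=1$. For $t\ge t_1$ we have $\Pi(t)<0.9$, so the alarm bank satisfies

$$\overline D(t+1)-\overline D(t)=\frac{\eta_t}{1-\Pi(t+1)}\big(D(t)-\overline D(t)\big)\le10\eta_t .$$

Let $j\le K-2$. Since $t_j<t_{j+1}$, we have $\overline D(t_j)\le1/\lambda_{j+1}$. Also $\overline D(t_{j+2})>1/\lambda_{j+2}=\gamma/\lambda_{j+1}$. The increase is at least $(\gamma-1)/4\ge150u$. The steps in $[t_j,t_{j+2})$ therefore sum to at least $15u$, and

$$\Pi(t_j,t_{j+2})\le e^{-15u}.\tag{6}$$

Fix $j\le K-5$. The gate of alarm $j$ receives a pulse at some time $t\le t_{j+1}$. By (6), the time $t'$ of Lemma 8 is at most $t_{j+3}$. Let $t''$ be the first time with $\Pi(t',t'')\le e^{-u}$. By (6) again, $t''\le t_{j+5}$.

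For $t'\le\tau<t''$ we have $\Pi(t',\tau)>e^{-u}\ge\theta$. By Lemma 8(2), the mine bank of alarm $j$ has $D(\tau)\ge0.9$ at these times. Its mean thus satisfies

$$\overline D(t'')\ge0.9\,(1-e^{-u})>1/Q.$$

Every mine has $\lambda\ge Q$, so all mines of alarm $j$ wake by time $t_{j+5}$. By Lemma 6, they all wake after time $t_j$. There are at least $\ln Q/(600u)=\beta/18000$ of them, and their wake times are distinct by $(*)$. Hence

$$t_{j+5}-t_j\ge\beta/18000 .$$

Summing over $j=1,6,11,\dots$ gives

$$T\ge\Big\lfloor\frac{K-1}5\Big\rfloor\frac\beta{18000}=\Omega(p^2/\log p).\qquad∎$$

## 4 Larger constant steps

In this section $A$ is any non-degenerate matrix, $p>2$, and $\zeta_t=1$. We write $H_t=H(y^{(t)})$ and $H_*=H(y^*)$, and mark the next iterate with a superscript $+$.

Both proofs bound the eigenvalues $\xi_1,\dots,\xi_n$ of $H_T^{-1}H_*$. It suffices to show that

$$|\ln\xi_k|\le\epsilon/p\quad\text{for all }k.\tag{7}$$

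Indeed, (7) gives $\ell_i(y^{(T)})=e^{\pm\epsilon/p}y_i^*$. Hence $\widehat w_i^{(T)}=e^{\pm\epsilon/2}\sigma_p(A)_i$, and the output is an $\epsilon$-estimate.

### 4.1 The matrix method

Here $\eta=1/r$, and the update is $H^+=(1-\eta)H+\eta\sum_i\ell_i^\beta a_ia_i^\top$. We show that $H^{-1}$ stays feasible for the convex program of [CP15]. Like the analysis of Lee's iteration in [Pad26], the argument relies on the inequalities of Jensen and Hölder.

**Lemma 11.** *Every iterate satisfies $\sum_i\ell_i^r\le n$.*

*Proof.* Initially $\ell=\sigma(A)$, so the claim holds. For the next iterate, put

$$b_i=H^{-1/2}a_i,\qquad G=\sum_i\ell_i^\beta b_ib_i^\top,\qquad B=\big((1-\eta)I+\eta G\big)^{-1}.$$

Then $\|b_i\|^2=\ell_i$ and $\ell_i^+=b_i^\top Bb_i$. Jensen's inequality in an eigenbasis of $B$ gives $(\ell_i^+)^r\le\ell_i^\beta\,b_i^\top B^rb_i$. If $\chi_1,\dots,\chi_n$ are the eigenvalues of $G$, then

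$$\sum_i(\ell_i^+)^r\le\operatorname{tr}(GB^r)=\sum_k\frac{\chi_k}{(1+(\chi_k-1)/r)^r}\le n,$$

where the last step is Bernoulli's inequality. ∎

*Proof of Theorem 2.* We have $\sum_i(y_i^*)^r=n$. By Lemma 11 and Hölder's inequality, every iterate satisfies

$$\sum_i\ell_i^\beta y_i^*\le n,\qquad \operatorname{tr}(H^{-1}H_*)=\sum_i(y_i^*)^\beta\ell_i\le n.$$

Since $a_i^\top H_*^{-1}a_i=y_i^*$, the first inequality gives

$$\operatorname{tr}(H_*^{-1}H^+)-n\le(1-\eta)\big(\operatorname{tr}(H_*^{-1}H)-n\big).$$

Initially $\operatorname{tr}(H_*^{-1}H_0)=\sum_iy_i^*\le m$. Combining these bounds,

$$\sum_k(\ln\xi_k)^2\le\sum_k(\xi_k+\xi_k^{-1}-2)\le me^{-2T/p}\le\epsilon^2/p^2 .$$

This proves (7). ∎

### 4.2 The vector method

Here $\eta=(\ln p)/p^2$, so $r\eta\le1/2$. Put $\rho_i=\ell_i/y_i$ and $\nu_i=\eta(\rho_i-1)$, so that $y_i^+=(1+\nu_i)y_i$. The first claim below adapts the invariant of [GSZ26]. The second takes the place of their Hessian bound.

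**Lemma 12.** *Every iterate satisfies $\rho_i\le p$ and*

$$(1+\nu_i)^r-1-\nu_i\le\rho_i\,\beta\ln(1+\nu_i).$$

*Proof.* Initially $\rho_i\le1$. Since $H^+\succeq(1-\eta)^\beta H$,

$$\rho_i^+\le\frac{\rho_i}{(1-\eta)^\beta(1+\eta(\rho_i-1))}.$$

The right side increases with $\rho_i$. At $\rho_i=p$, its denominator is at least $(1-\eta\beta)(1+2\eta\beta)\ge1$. So $\rho_i\le p$ is preserved.

Apply $e^a-1\le ae^a$ with $a=\beta\ln(1+\nu_i)$, and multiply by $1+\nu_i$. This gives

$$(1+\nu_i)^r-1-\nu_i\le(1+\nu_i)^r\,\beta\ln(1+\nu_i).$$

If $\rho_i<1$, the logarithm is negative and $(1+\nu_i)^r\ge1+r\nu_i\ge\rho_i$. If $1\le\rho_i\le p$, the logarithm is nonnegative, and concavity of $\ln$ gives

$$r\nu_i\le(\rho_i-1)\frac{\ln p}{p-1}\le\ln\rho_i,$$

so $(1+\nu_i)^r\le\rho_i$. The claim follows in both cases. ∎

*Proof of Theorem 3.* We track the optimality gap of $\mathcal F_{\rm vec}$ plus the Bregman distance to its minimizer. This sum equals

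$$\Psi(y)=\ln\det(H^{-1}H_*)+\sum_iy_i^r-\sum_iy_i(y_i^*)^\beta .$$

Since $\ln\det(H^{-1}H_*)\ge n-\operatorname{tr}(H_*^{-1}H)=\sum_i(y_i^*)^r-\sum_iy_i^\beta y_i^*$, we have

$$\Psi(y)\ge\sum_i(y_i-y_i^*)\big(y_i^\beta-(y_i^*)^\beta\big)\ge0.$$

Also $\Psi(\mathbf 1)\le m$, because $H_*\preceq A^\top A$.

By the Cauchy–Binet formula, $\ln\det H(y)$ is convex in $\ln y$. Its partial derivatives in these coordinates are $\beta\rho_iy_i^r$, so

$$\ln\det H^+-\ln\det H\ge\sum_iy_i^r\rho_i\,\beta\ln(1+\nu_i).$$

We combine this with Lemma 12 and the identity $\sum_i\rho_iy_i^r=n$:

$$\begin{aligned}\Psi(y^+)-\Psi(y)&\le\sum_iy_i^r\nu_i-\eta\sum_i(\ell_i-y_i)(y_i^*)^\beta\\
&=\eta\Big(n-\sum_iy_i^r-\operatorname{tr}(H^{-1}H_*)+\sum_iy_i(y_i^*)^\beta\Big)\\
&=-\eta\Psi(y)-\eta\Delta(y),\end{aligned}$$

where $\Delta(y)=\operatorname{tr}(H^{-1}H_*)-n-\ln\det(H^{-1}H_*)\ge0$.

Thus $\Psi(y^{(T)})\le me^{-\eta T}$. Since $\Psi(y^+)\ge0$, we also have $\Delta(y)\le\Psi(y)/\eta$. Therefore

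$$\sum_k(\xi_k-1-\ln\xi_k)=\Delta(y^{(T)})\le\frac m\eta e^{-\eta T}\le\frac{\epsilon^2}{3p^2}.$$

The function $e^a-1-a$ is at least $a^2/3$ on $[-1,1]$ and exceeds $1/3$ outside this interval. So (7) holds. ∎

## 5 Conclusion

For a uniform start, steps in $[0,1]$, constant accuracy, and matrices with $p^{O(1)}$ rows, we have determined the worst-case iteration count of three Lewis weight methods up to a factor $O(\log p)$. It is essentially quadratic in $p$ for the vector method of [GSZ26], and essentially linear for their matrix method and for Lee's iteration. In this setting, a dependence on $p$ that is sublinear requires a change to the update itself. We leave open the remaining logarithmic factor, and whether similar bounds hold for methods with momentum.
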